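# An Approximate Ford–Fulkerson Theorem for Load-Dependent Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed transit times, one static flow computation yields a maximum flow over time. For load-dependent transit times, Köhler and Skutella showed that a static convex cost flow approximates the quickest flow within a factor of 2. They left open how well a maximum flow over time can be approximated. We study both problems in their model, in which the static cost of each arc is convex and flow may wait at nodes.

Suppose that an optimal flow has time horizon $T$ and needs at most time $\sigma$ to traverse any single arc. We show that a temporally repeated flow delivers the same amount by time $(1+\varepsilon)(\sqrt T+\sqrt\sigma)^2$, and that an excess of order $\sqrt{\sigma T}$ can be necessary for such flows. If every arc is subdivided into $k$ equal pieces, the factor 2 improves to $1+O(k^{-1/2})$.

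For the maximum flow problem, extra time $\Delta$ suffices to compute an $\Omega(1/\log(2+\sigma/\Delta))$ fraction of the optimum in polynomial time. The previous guarantee was $\Delta/T$. If the transit time functions are convex, and $T$ and the free-flow transit times are integral, we obtain an $O(\log T)$-approximation with no extra time. Unless P=NP, both logarithmic guarantees are optimal up to a doubly logarithmic factor.

**Key words.** flow over time, load-dependent transit time, temporally repeated flow, approximation algorithm, inapproximability

**AMS subject classifications.** 90B10, 90B20, 90C35, 68Q17, 68W25

## 1. Introduction.

Traffic evolves over time, and it slows down as streets fill up. Planners nevertheless rely largely on static flows, because these can be optimized on large networks. Without congestion, the theorem of Ford and Fulkerson justifies this practice: repeating a suitable static flow is optimal among all flows over time. This paper asks how much of that theorem survives when speed depends on load.

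**Problem definition and notation.** Let $G=(V,E)$ be a directed network with $m$ arcs, a source $s$, and a sink $t$. The inflow rate of arc $e$ is bounded by a finite capacity $u_e$. All flow on an arc moves at a common speed, which is determined by the amount of flow currently on the arc. Flow may wait at nodes.

A flow over time has *horizon* $T$ and *value* $D$ if it brings $D$ units to $t$ and leaves the network empty at time $T$. The *quickest flow problem* minimizes $T$ for given $D$. The *maximum flow problem* maximizes $D$ for given $T$.

We call a flow *$\sigma$-short* if no traversal of an arc takes longer than $\sigma$. Every flow with horizon $T$ is $T$-short. The model is intended for short streets [14], for which $\sigma$ is much smaller than $T$.

**Existing results.** The model is due to Köhler and Skutella [14]. They give a $(2+\varepsilon)$-approximation for quickest flows and rule out ratios below $37/36$, unless P=NP. Their analysis does not benefit from short arcs. For maximum flows it yields a fraction $\Delta/T$ of the optimum within time $T+\Delta$. As their concluding remarks point out, this gives nothing for the horizon $T$ itself, for which they state a hardness factor of 2.

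Baumann and Köhler [3] approximate earliest arrival flows up to a constant factor in time. Approximation schemes are known for two other models: inflow-dependent transit times [11], and fixed transit times with bounded loads [6]. The static counterpart of our problem, routing under a bound on the maximum delay, is studied in [4, 5, 15]. We know of no published improvement of the bounds in [14].

**Results for fixed transit times.** Ford and Fulkerson [9] certify optimality by a cut over time, which they obtain from optimal node potentials. Fleischer and Skutella [8] average flows over time shifts and use length-bounded static flows. We use all three ideas, together with two from [14]: Jensen's inequality, and the emulation of fixed transit times by waiting.

**New results.** All results hold under the convexity assumption of [14]. Running times presuppose the mild access to transit time functions described in section 2.1. Suppose that a $\sigma$-short flow of value $D$ and horizon $T$ exists.

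1. The best temporally repeated flow with horizon $T+\Delta$ has value at least $D/(1+\sigma/\Delta)$. Hence demand $D$ can be met by time $(1+\varepsilon)(\sqrt T+\sqrt\sigma)^2$, even when every path has length close to $T$. The order of the term $\sqrt{\sigma T}$ is tight.
2. For every $\Delta>0$, a flow of value $\Omega(D/\log(2+\sigma/\Delta))$ and horizon $T+\Delta$ can be computed in polynomial time. Thus, on arbitrary networks, horizon $(1+\varepsilon)T$ gives an $\Omega(1/\log(1/\varepsilon))$ fraction of the optimum in place of the fraction $\varepsilon$. For convex transit times with integral free-flow times and integral $T$, value $\Omega(D/\log(2\sigma))$ is attained within $T$.
3. Unless P=NP, the loss in the second result cannot be reduced below order $\log(T/\Delta)/\log\log(T/\Delta)$, or $\log T/\log\log T$ in the integral case. Without extra time, a ratio of $m^{1/3-\varepsilon}$ is NP-hard to achieve.

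Together, the first two results bound the loss by a factor $1+O(\log(1+\sigma/\Delta))$ for all $\Delta$.

Section 2 describes the model. Sections 3, 4, and 5 prove the three results in turn.

## 2. The model of load-dependent transit times.

### 2.1. Description of the model.

Each arc has a nondecreasing function $\tau_e:[0,\infty)\to(0,\infty]$, which gives its transit time at static flow rate $x$. It is finite and continuous near $0$. As in [14], we assume throughout that

$$x\mapsto x\,\tau_e(x)\quad\text{is convex.}$$

We take this function to be lower semicontinuous, so $\tau_e$ is continuous on the interval where it is finite.

The static load at rate $x$ is $y=x\tau_e(x)$. The inverse function $x=g_e(y)$ is increasing and concave. We put $\hat\tau_e(y):=\tau_e(g_e(y))$, so that $y=g_e(y)\hat\tau_e(y)$. A load outside the domain of $g_e$ has $\hat\tau_e=\infty$. It would stall the arc forever and therefore never occurs in a feasible flow.

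Let $\ell_e(\theta)$ be the load of $e$ at time $\theta$. Flow entering $e$ at time $a$ leaves it at the first time $b$ with

$$\int_a^b\frac{d\theta}{\hat\tau_e(\ell_e(\theta))}=1. \tag{1}$$

For running times we assume that $\tau_e$ can be evaluated in polynomial time, with rational values. We also assume that any range of loads can be subdivided in polynomial time by rational rates whose consecutive loads differ by a factor of at most 2. Bisection does this for piecewise linear functions and for the Bureau of Public Roads and Davidson functions considered in [14].

### 2.2. Basic observations.

The first lemma allows us to run flow according to a timetable. Flow that reaches the head of an arc early waits there.

**Lemma 2.1.** *Fix an arc $e$ and its inflow.*

(a) *Give each piece of flow, entering at time $a$, a deadline $b$. Let $\Lambda(\theta)$ be the amount of flow with $a\le\theta<b$. Suppose that, for some $\gamma>0$, every piece satisfies $\int_a^{b-\gamma}d\theta/\hat\tau_e(\Lambda(\theta))\ge1$. Then $\ell_e\le\Lambda$ and all deadlines are met.*

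(b) *If less than $y$ units enter in every interval of length $\hat\tau_e(y)<\infty$, then $\ell_e\le y$ and every traversal takes time at most $\hat\tau_e(y)$.*

*Proof.* (a) If $\ell_e\le\Lambda$ up to time $\theta$, then all deadlines up to $\theta+\gamma$ are met. Hence $\ell_e\le\Lambda$ up to time $\theta+\gamma$, and the claim follows by induction.

(b) By continuity, there is a $\gamma>0$ such that at most $y$ units enter in every interval of length $\hat\tau_e(y)+\gamma$. Apply (a) with $b=a+\hat\tau_e(y)+\gamma$. ∎

Every feasible flow satisfies $g_e(\ell_e)\le u_e$. This is trivial if $\tau_e$ is infinite beyond $u_e$. Otherwise, apply (b) to $y=x\tau_e(x)$ and let $x$ decrease to $u_e$.

We regard a flow of value $D$ as a set of *particles* of total measure $D$. To obtain them, serve each node first come, first served, split simultaneous arrivals proportionally, and trace the flow that remains in $t$ back to $s$. Replacing cycles by waiting gives each particle a simple $s$-$t$-path, with an entry and an exit time for each arc. Null sets of particles are ignored.

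The particles on $e$ at time $\theta$ have measure at most $\ell_e(\theta)$. By Fubini's theorem, every function $h\ge0$ therefore satisfies

$$\int_{\text{particles using }e}\ \int_a^b\frac{h(\theta)}{\ell_e(\theta)}\,d\theta\ \le\ \int_0^T h(\theta)\,d\theta. \tag{2}$$

The *rate* of a traversal of duration $d=b-a$ is the largest $x\le u_e$ with $\tau_e(x)\le d$.

**Lemma 2.2.** *The rate $x$ of a traversal satisfies $\tau_e(x)=d$ and $1/x\le\int_a^b d\theta/\ell_e(\theta)$.*

*Proof.* Call the integral $I$. It is finite by (2). Consider the probability measure $d\theta/(I\ell_e(\theta))$ on $[a,b]$. By (1), the mean of $g_e(\ell_e)$ is $1/I$, so $1/I\le u_e$. The mean of $\ell_e$ is $d/I$. Jensen's inequality for the convex function $x\tau_e(x)$ gives $\tau_e(1/I)\le d$, and hence $x\ge1/I$.

By (1), some load occurring during the traversal has a finite transit time of at least $d$. Its static rate is at most $u_e$. Continuity now gives $\tau_e(x)=d$. ∎

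## 3. Quickest flows on short arcs.

### 3.1. The static problem and its dual.

For a horizon $H$, let

$$S(H):=\max\Big\{H|x|-\sum_{e\in E}x_e\tau_e(x_e)\ \Big|\ x\text{ a static $s$-$t$-flow},\ 0\le x\le u\Big\}.$$

Decompose $x$ into paths, fix the transit times at $\tau_e(x_e)$, and feed each path for as long as its flow arrives by time $H$. The resulting *temporally repeated flow* has at least the objective value of $x$ [14, sections 3.2 and 3.5]. No flow generated in this way has value above $S(H)$, since deleting the paths longer than $H$ only lowers transit times.

Rounding path rates down to multiples of $\varepsilon D/(mH)$ loses at most $\varepsilon D$. One integral convex cost flow computation [1] therefore attains $S(H)$ up to $\varepsilon D$. The definition also gives

$$S(cH)\ge c\,S(H)\qquad\text{for }c\ge1. \tag{3}$$

Put $\varphi_e(\xi):=\max_{0\le x\le u_e}x(\xi-\tau_e(x))$. For node potentials $\pi$ and an arc $e=(v,w)$, write $\pi_e:=\pi_w-\pi_v$. There are potentials with

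$$\pi\in[0,H]^V,\qquad \pi_s=0,\qquad\pi_t=H,\qquad\sum_{e\in E}\varphi_e(\pi_e)\le S(H). \tag{4}$$

To see this, restrict each $x_e$ to the compact interval where $x_e=0$ or $\tau_e(x_e)\le H$, and dualize flow conservation. Truncating the potentials to $[0,H]$ does not increase the dual objective. After truncation, the restriction has no effect on $\varphi_e(\pi_e)$.

The *lag* of a particle at node $v$ and time $\theta$ is $\theta-\pi_v$. Waiting increases the lag. A traversal of $e=(v,w)$ *crosses* the interval $[b-\pi_w,\,a-\pi_v]$, which has length $\pi_e-d$ if it is nonempty.

**Lemma 3.1.** *Let $J$ be an interval, and suppose that every traversal of $e$ has duration at most $\sigma$ or at least $\pi_e$. Then the length of the part of $J$ crossed on $e$, integrated over all particles, is at most $\min\{T,|J|+\sigma\}\,\varphi_e(\pi_e)$.*

*Proof.* Define

$$h(\theta):=\int_0^1\mathbf 1\big[\theta-\pi_w+\rho\pi_e\in J+[-(1-\rho)\sigma,\ \rho\sigma]\big]\,d\rho.$$

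Then $0\le h\le1$ and $\int_{\mathbb R}h=|J|+\sigma$.

Only traversals with $d<\pi_e$ contribute, and these have $d\le\sigma$. Such a traversal crosses the points $b-\pi_w+\rho(\pi_e-d)$ for $\rho\in[0,1]$. For each $\theta\in[a,b]$, this point exceeds $\theta-\pi_w+\rho\pi_e$ by

$$b-\theta-\rho d\in[-\rho\sigma,\,(1-\rho)\sigma].$$

The crossed part of $J$ thus has length at most $(\pi_e-d)h(\theta)$ for *every* $\theta\in[a,b]$.

By Lemma 2.2, $\pi_e-d\le\varphi_e(\pi_e)/x\le\varphi_e(\pi_e)\int_a^b d\theta/\ell_e(\theta)$. The crossed length is therefore at most $\varphi_e(\pi_e)\int_a^b h(\theta)/\ell_e(\theta)\,d\theta$. Now apply (2). ∎

### 3.2. Asymptotic optimality of temporally repeated flows.

**Theorem 3.2.** *If a $\sigma$-short flow has value $D$ and horizon $T$, then, for every $\Delta>0$,*

$$D\ \le\ \frac{\min\{T,\ \Delta+\sigma\}}{\Delta}\ S(T+\Delta).$$

*Proof.* Take potentials (4) for $H=T+\Delta$. Each particle starts with lag at least $0$ and ends with lag at most $-\Delta$, so it crosses all of $J=[-\Delta,0]$. Sum Lemma 3.1 over the arcs. ∎

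The first term in the minimum recovers the bicriteria bound of [14].

**Theorem 3.3.** *Let $\varepsilon>0$. One can compute in polynomial time a temporally repeated flow of value $D$ with the following guarantees.*

(i) *If a $\sigma$-short flow of value $D$ and horizon $T$ exists, the computed horizon is at most $(1+\varepsilon)(\sqrt T+\sqrt\sigma)^2$.*

(ii) *Suppose that the network arises by replacing every arc $e$ of some network by a path of $k\ge2$ arcs, each with transit time function $\tau_e/k$ and capacity $u_e$. Then the computed horizon is at most $(1+\varepsilon)\frac{\sqrt k+1}{\sqrt k-1}$ times the optimum.*

*Proof.* As in [14, section 3.5], use binary search for the least $H$ with $S(H)\ge D$. By (3), an additive error of $\varepsilon D$ costs only a factor $1+O(\varepsilon)$ in time. It remains to bound this $H$.

(i) Apply Theorem 3.2 with $\Delta=\sqrt{\sigma T}$. By (3), the horizon $(T+\Delta)(1+\sigma/\Delta)=(\sqrt T+\sqrt\sigma)^2$ suffices.

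(ii) Let $T$ be the optimum, and put $H=T/(1-k^{-1/2})$ and $\Delta=H/\sqrt k$. Subdivision leaves $S$ unchanged. Interpolating the potentials of the original network linearly preserves (4) and gives $\pi_e\le H/k$ on every new arc. The hypothesis of Lemma 3.1 then holds for every flow with $\sigma=H/k$. As in Theorem 3.2, we get $D\le(1+k^{-1/2})S(H)$, and (3) completes the proof. ∎

### 3.3. A matching lower bound.

One might expect an additive error of $O(\sigma)$. However, a flow can gain a little on every arc by varying the load, and these gains accumulate.

**Theorem 3.4.** *For $\sigma=24$ and arbitrarily large $T$, there is a network with a $\sigma$-short flow of horizon $T$ whose value exceeds $S(T+\sqrt{\sigma T}/50)$.*

*Proof.* Let $N\ge550$ and $n=4N^2$. Take nodes $s=v_0,\dots,v_n=t$. Join consecutive nodes by a *conveyor* of constant transit time 24 and by $23N$ parallel *lanes* with

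$$x\tau(x)=\max\{8x,\ 24x-1\},\qquad\text{that is,}\qquad\hat\tau(y)=\max\Big\{8,\ \frac{24y}{1+y}\Big\}.$$

All capacities are large, and all flows are 24-short. Since $x(24-\tau(x))\le1$ on a lane, we have $S(24n)\le23Nn$.

We first use instantaneous batches. Measure lags with $\pi_{v_l}=24l$, and measure time on the arcs leaving $v_l$ from $24l$. The loads $1,2,3$ give transit times $12,16,18$, so a lane supports two operations.

- *Operation A* lasts 23 time units. One unit enters at time 0 and leaves at time 15. Two units enter at time 6 and leave at time 23. These batches cross $[-9,0]$ and $[-1,6]$.
- *Operation B* lasts 12 time units. One unit enters at time 0 and crosses $[-12,0]$.

The basic schedule starts A at times $-23,-46,\dots$ and B at times $0,12,\dots$. A *group* consists of 23 lanes that run this schedule with delays $0,\dots,22$. In a group, the amount crossing the cell $[i,i+1]$ is

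$$F(i)=\sum_{k>i}\big(\mathbf 1[-9\le k\le-1]+2\cdot\mathbf 1[-1\le k\le5]\big)+\min\{23,\max\{0,i+13\}\}.$$

We have $F(i)=23$ unless $-12\le i\le9$. On these 22 cells, $F$ sums to $259+253=22\cdot23+6$.

Delay the $N$ groups of a layer by $N$ consecutive integers. Then $W:=N-21$ consecutive cells are each crossed by exactly $C:=23N+6$ units. Choose the delays so that these cells form $[-W,0]$.

At the source, place $Cn$ units at lag 0 and $C$ units at each integer lag strictly between $-W$ and $0$. In each layer, run only the batches that cross a cell of $[-W,0]$. Waiting where necessary, a batch $(a,b)$ takes its flow from lag $\min\{a,0\}$ and delivers it at lag $\max\{b-24,-W\}$. All other flow uses the conveyor.

Each lag gives at most $C$ units per layer, and each interior lag receives as much as it gives. Hence $Cn$ units reach $t$ at lag $-W$. Delete all flow that ends at a larger lag or starts at a negative lag. At least $C(n-W)$ units remain, they travel within $[0,24n-W]$, and

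$$C(n-W)-23Nn=24N^2-(23N+6)(N-21)>0.$$

Finally, scale the flow by $1-\eta$, with $\eta>0$ small enough to keep its value above $23Nn$. The integral in (1) over each scheduled lane traversal now exceeds 1 by a fixed amount. Delay the timetable of each particle by an offset uniformly distributed in $[0,\gamma]$. This makes all rates finite and changes the integrals by $O(\gamma)$, so Lemma 2.1(a) applies for small $\gamma\le1$.

The resulting flow has horizon $T=24n-W+1$. Since $\sqrt{\sigma T}\le48N$, we have $24n=T+N-22\ge T+\sqrt{\sigma T}/50$. ∎

## 4. An approximation algorithm for maximum flows.

When $\Delta$ is much smaller than $\sigma$, static flows are too restrictive, because a long arc can accept a brief burst at a rate it could not sustain. The flows constructed here still feed each of polynomially many paths at a constant rate, but they use such bursts.

**Theorem 4.1.** *Let $T$, $D$, and $\sigma\le T$ be given such that a $\sigma$-short flow with horizon $T$ and value at least $D$ exists. The following can be computed in polynomial time.*

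(i) *For any $\Delta>0$, a flow with horizon $T+\Delta$ and value $\Omega(D/\log(2+\sigma/\Delta))$.*

(ii) *If all $\tau_e$ are convex, and $T$ and all $\tau_e(0)$ are integers, a flow with horizon $T$ and value $\Omega(D/\log(2\sigma))$.*

The choice $\sigma=T$ is always valid. If the optimum is unknown, start with $D=T\sum_eu_e$ and halve $D$ until the guarantee is met. The number of trials is logarithmic in the ratio of this bound to the optimum.

Put $\lambda_j:=2\sigma/2^j$. In case (i), let $H:=T+\Delta$, and let $K\ge0$ be minimal with $\lambda_K\le2\Delta$. In case (ii), let $H:=T$, and let $K\ge0$ be minimal with $\lambda_K\le1$. We construct a flow with horizon $H$ and value $\Omega(D/(K+1))$.

### 4.1. A static relaxation with nested time windows.

For each arc, consider the positive loads $y$ with $\hat\tau_e(y)\le\sigma$ and $g_e(y)\le u_e$. Delete the arc if there are none. Otherwise choose a list $Y_e$ of polynomially many such loads, with consecutive ratios at most 2. The list starts at or below $D\tau_e(0)/(16mT)$ and reaches at least half the largest such load.

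A *route* $R$ is an $s$-$t$-path together with a load $y_e\in Y_e$ for each of its arcs. Its *length* is $\sum_e\hat\tau_e(y_e)$. A *packet of class $i$*, for $0\le i\le K$, is a pair $(R,i)$ such that $R$ has length at most $H-\lambda_i/2$. Define

$$\kappa_{e,j}(y):=y+\lambda_jg_e(y)=g_e(y)\big(\hat\tau_e(y)+\lambda_j\big),\qquad\omega_{e,j}(y):=\frac1{\kappa_{e,j}(y)}+\frac1{\lambda_ju_e}.$$

Roughly, $\kappa_{e,j}(y)$ is the amount that can enter $e$ in a window of length $\lambda_j$ at load $y$. This function is increasing and concave, and it vanishes at 0.

The relaxation assigns masses $\mu_p\ge0$ to the packets:

$$\begin{aligned}\max\quad&\sum_p\mu_p\\ \text{s.t.}\quad&\sum_{p\text{ of class}\ \ge j\text{ using }e}\mu_p\,\omega_{e,j}(y_{p,e})\le1&&\text{for all }e\in E,\ 0\le j\le K.\end{aligned}\tag{5}$$

**Lemma 4.2.** *The optimum of* (5) *is at least $\big(\frac34D-3S(H)\big)/34$.*

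*Proof.* Consider the particles of the assumed flow, and take potentials (4) for horizon $T$. A particle whose lag leaves $[-\sigma,\sigma]$ crosses at least half of this interval. By Lemma 3.1, such particles have measure at most $3S(T)\le3S(H)$. Discard them.

Also discard every particle that has a traversal of rate below $D/(4mT)$. By Lemma 2.2 and (2), these have measure at most $D/4$. Let $Q_0$ be the remaining set.

We assign a route $R_p$ to each $p\in Q_0$. Consider a traversal with duration $d$ and rate $x$.

- In case (i), round the load $xd$ down to $Y_e$. The route then has length at most $T$.
- In case (ii), convexity gives an $x'\in[x/2,x]$ with $\tau_e(x')=(d+\tau_e(0))/2$. Round the load $x'\tau_e(x')$ down to $Y_e$. Almost every particle starts after time 0, so its path has free-flow length at most $T-1$. The route then has length at most $T-1/2$.

In both cases $(R_p,K)$ is a packet, and the chosen load is at least $xd/8$.

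Let $z_{e,j}\ge0$ be an optimal dual solution of (5), and put

$$c_i(R):=\sum_{j\le i}\sum_{e\in R}z_{e,j}\,\omega_{e,j}(y_e).$$

Then $c_i(R)\ge1$ for every packet $(R,i)$. For $1\le j\le K$, let $Q_j$ consist of the particles $p\in Q_0$ with $c_{j-1}(R_p)<1/2$.

We claim that, at each node, the arrival and departure times of $Q_j$ lie in a window of length $\lambda_j$. For $j=0$ this holds by construction. Let $j\ge1$, and suppose that $p\in Q_j$ is at a node more than $\lambda_j$ earlier than $p'\in Q_j$. Follow $R_p$ to this node, continue along $R_{p'}$, and remove cycles. The resulting route has length at most $T-\lambda_j\le H-\lambda_{j-1}/2$ and $c_{j-1}$-cost below 1. This contradicts dual feasibility.

The traversals of $e$ by $Q_j$ therefore lie in a common time interval, whose length $L$ is at most $d+2\lambda_j$ for each of their durations $d$. By Lemma 2.2 and (2), the integral of $1/x$ over these traversals is at most $L$. Each chosen load $y$ satisfies

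$$\kappa_{e,j}(y)\ge x(d+\lambda_j)/8\ge xL/16.$$

The traversals also have measure at most $\lambda_ju_e$. Hence the integral of $\omega_{e,j}$ over them is at most 17.

For $p\in Q_0$, let $i$ be the first index with $c_i(R_p)\ge1/2$. It exists because $c_K(R_p)\ge1$, and $p\in Q_j$ for all $j\le i$. Writing $|Q_0|$ for the measure of $Q_0$, we obtain

$$\frac{|Q_0|}2\le\sum_{j=0}^K\int_{Q_j}\sum_{e\in R_p}z_{e,j}\,\omega_{e,j}(y_{p,e})\le17\sum_{e,j}z_{e,j}.\qquad∎$$

For each class, dual separation for (5) is a length-bounded shortest path problem, with one parallel arc for each load. This problem has an approximation scheme that respects the length bound exactly [12, 16]. The packing algorithm of [10] thus finds in polynomial time a solution $\mu$ with polynomial support and at least half the optimal value.

### 4.2. The algorithm.

For a packet $p$, let $d_{p,e}:=\hat\tau_e(y_{p,e})$, and let $\theta_p(v)$ be the length of its route up to node $v$. Two packets are in *$j$-conflict* if their times at some common node differ by more than $\lambda_j$.

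We compute sets $\mathcal P_0\supseteq\dots\supseteq\mathcal P_{K+1}=\emptyset$, starting from the support $\mathcal P_{-1}$ of $\mu$. To obtain $\mathcal P_j$ from $\mathcal P_{j-1}$, delete the packets of class $j-1$. Then delete a vertex cover of the graph of $j$-conflicts whose mass is at most twice the minimum [2]. Thus $\mathcal P_j$ has no $j$-conflict and contains only classes $j,\dots,K$.

Each $\mathcal P_j$ with $0\le j\le K$ yields a flow over time. Fix $j$, write $\lambda=\lambda_j$ and $\kappa_e=\kappa_{e,j}$, and let $M_e$ be the mass of $\mathcal P_j$ on $e$. Ignore arcs with $M_e=0$. By (5), we have $M_e\le\lambda u_e$, and some packet has $\kappa_e(y_{p,e})\ge M_e$. We may therefore define

$$\bar y_e:=\min\{y\in Y_e\mid\kappa_e(y)\ge M_e/100\},\qquad\bar d_e:=\hat\tau_e(\bar y_e).$$

Give each $s$-$t$-path $P$ the weight $w_P:=\min\{1,(H-\bar d(P))^+/\lambda\}$, and let

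$$A_j:=\max\Big\{\sum_Pw_P\nu_P\ \Big|\ \nu\ge0,\ \sum_{P\ni e}\nu_P\le M_e\text{ for all }e\Big\}. \tag{6}$$

Round the positive weights down to powers of 2. Only polynomially many powers can occur, so the method used for (5) finds a solution $\nu$ of value at least $A_j/4$.

Send $w_P\nu_P/300$ units along each path $P$, at a constant rate during $[0,H-\bar d(P))$, with the timetable given by $\bar d$. The rate on $P$ is at most $\nu_P/(300\lambda)$, so capacities are respected. In an interval of length $\bar d_e$, arc $e$ receives at most

$$\frac{M_e}{300}\min\Big\{1,\frac{\bar d_e}\lambda\Big\}\le\frac{\kappa_e(\bar y_e)}3\cdot\frac{2\bar d_e}{\bar d_e+\lambda}=\frac23\,\bar y_e$$

units. By Lemma 2.1(b), the timetable can be kept. We obtain a flow with horizon $H$ and value at least $A_j/1200$.

The algorithm returns the best of these $K+1$ flows and the temporally repeated flow of section 3.1.

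### 4.3. Analysis.

A packet may be slower under $\bar d$ than in the relaxation. We first show that, on each arc, such losses are far outweighed by the gains of other packets. For $p\in\mathcal P_j$, put $\delta_{p,e}:=d_{p,e}-\bar d_e$.

**Lemma 4.3.** *On every arc, $\sum_{p}\mu_p\delta_{p,e}^+\ge15\sum_{p}\mu_p\delta_{p,e}^-$, where the sums range over the packets of $\mathcal P_j$ that use $e$.*

*Proof.* Drop the index $e$, and put $x_p=g(y_p)$ and $\bar x=g(\bar y)$. We may assume that some $\delta_p$ is negative. Then $\bar y$ has a predecessor in $Y$, so $\kappa(\bar y)\le M/50$. In particular, some $x_p$ exceeds $\bar x$, and $x\tau(x)$ has a supporting line at $\bar x$.

This line has intercept $-\phi\le0$. Dividing the supporting inequality by $x_p$ gives

$$\delta_p\ge\phi\,(1/\bar x-1/x_p).$$

Since there is no $j$-conflict, all $d_p$ are within $2\lambda$ of each other, and hence at most $\bar d+2\lambda$. By (5),

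$$B:=\sum_p\frac{\mu_p}{x_p}\le\bar d+3\lambda\le\frac{3\kappa(\bar y)}{\bar x}\le\frac{3M}{50\bar x}.$$

Thus $\sum_p\mu_p\delta_p^-\le\phi B$, while $\sum_p\mu_p\delta_p^+\ge\phi(M/\bar x-B)\ge15\phi B$. ∎

The gains may belong to very few packets, so Lemma 4.3 does not show that many packets arrive in time. However, paths in (6) can combine pieces of different packets. The next lemma exploits this through duality. It shows that, unless (6) has large value, the time windows can be halved at little cost.

**Lemma 4.4.** *The mass of $\mathcal P_{-1}\setminus\mathcal P_0$ is at most $6S(H)$. For $0\le j\le K$, the mass of $\mathcal P_j\setminus\mathcal P_{j+1}$ is at most $288A_j$.*

*Proof.* For the first claim, take potentials (4) for horizon $H$. The packets with $|\theta_p(v)-\pi_v|>\sigma$ at some node cover all 0-conflicts. Each of them has $\sum_e(\pi_e-d_{p,e})^+\ge\sigma$. On the other hand, $(\pi_e-d_{p,e})^+\le\varphi_e(\pi_e)/g_e(y_{p,e})$, and (5) gives $\sum_p\mu_p/g_e(y_{p,e})\le\sigma+\lambda_0=3\sigma$. This cover therefore has mass at most $3S(H)$.

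For the second claim, use $\lambda_j$ as the unit of time. Let $z\ge0$ be an optimal dual solution of (6), so that $z(P)\ge w_P$ for all paths and $\sum_eM_ez_e=A_j$.

*Smoothed potentials.* Let $\psi(\theta):=\min\{1,\theta^+\}$ and

$$\psi_v(\theta):=\max_{P\text{ an $s$-$v$-path}}\big(\psi(\theta-\bar d(P))-z(P)\big)^+.$$

These functions are nondecreasing, and $\psi_s=\psi$. For $e=(v,w)$ we have $\psi_w(\theta+\bar d_e)\ge\psi_v(\theta)-z_e$. Dual feasibility gives $\psi_t(\theta)\le\psi(\theta-H)$.

Convolve with the density $\frac12\exp(-|\theta|)$ to obtain $\Psi$ and $\Psi_v$. The preceding relations persist. In addition, the form of the density gives

$$\Psi_v'(\theta)\le\exp(|\theta-\theta'|)\,\Psi_v'(\theta')\qquad\text{for all }\theta,\theta'. \tag{7}$$

Since $\Psi'\ge\frac12\exp(-1)$ on $[0,1]$, we also have $\Psi(1/2)-\Psi(0)>1/12$.

*The total defect is small.* For $p\in\mathcal P_j$ and an arc $e=(v,w)$ of its route, put

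$$\gamma_{p,e}:=\Psi_v(\theta_p(v)+\delta_{p,e})-\Psi_v(\theta_p(v)).$$

Then $\Psi_w(\theta_p(w))\ge\Psi_v(\theta_p(v))+\gamma_{p,e}-z_e$. Along the route, this potential starts at $\Psi(0)$ and ends at a value of at most $\Psi(0)$. Hence $\sum_e\gamma_{p,e}\le z(p)$, where $z(p)$ is the $z$-weight of the route. With $\Gamma^\pm:=\sum_{p,e}\mu_p\gamma^\pm_{p,e}$, summation gives $\Gamma^+-\Gamma^-\le A_j$.

Consider an arc on which some $\delta_{p,e}$ is negative. By Lemma 4.3, another is positive. The points $\theta_p(v)$ lie in an interval of length 1, and so do the points $\theta_p(v)+\delta_{p,e}=\theta_p(w)-\bar d_e$. As both signs occur, the two intervals intersect. By (7), $\Psi'_v$ varies on their union by a factor of at most $\exp(2)<7.5$. Lemma 4.3 therefore implies $\Gamma^+\ge2\Gamma^-$, and so $\Gamma^-\le A_j$.

Define the *defect* of $p$ as $\varepsilon_p:=z(p)+\sum_e\gamma^-_{p,e}$. We have shown that $\sum_p\mu_p\varepsilon_p\le2A_j$. The set $\mathcal B$ of packets with $\varepsilon_p>1/48$ thus has mass at most $96A_j$.

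*A small defect determines the timing.* Let $\xi\in\{0,1/2\}$. By (7), the quantity $\Psi_v(\theta_p(v)+\xi)$ decreases by at most $z_e+2\gamma^-_{p,e}$ across each arc $e$ of the route. Comparing with the source and with the sink, every node $v$ of the route satisfies

$$\Psi_v(\theta_p(v)+\tfrac12)\ge\Psi(\tfrac12)-2\varepsilon_p,\qquad\Psi_v(\theta_p(v))\le\Psi(0)+2\varepsilon_p. \tag{8}$$

If $\theta_{p'}(v)>\theta_p(v)+1/2$, then (8) and monotonicity give $2\varepsilon_p+2\varepsilon_{p'}>1/12$. Thus $\mathcal B$ covers all $(j+1)$-conflicts.

If $p$ has class $j$, then $\theta_p(t)+1/2\le H$. The first inequality of (8), at $t$, gives $\Psi(1/2)-2\varepsilon_p\le\Psi(0)$. Hence $p\in\mathcal B$.

The algorithm therefore deletes mass at most $96A_j+2\cdot96A_j$. ∎

*Proof of Theorem 4.1.* Every packet is eventually deleted. Lemmas 4.2 and 4.4 give

$$\frac{\frac34D-3S(H)}{68}\le6S(H)+288\sum_{j=0}^KA_j.$$

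Thus $S(H)=\Omega(D)$, or $A_j=\Omega(D/(K+1))$ for some $j$. In either case the algorithm returns a flow of the claimed value. ∎

## 5. Complexity results.

We reduce from the following problem, which is NP-hard for every fixed $\varepsilon\in(0,1/2)$ [13, 17].

GAP INDEPENDENT SET

*Given:* A graph with $n$ vertices whose independence number $\alpha$ satisfies $\alpha\ge n^{1-\varepsilon}$ or $\alpha\le n^\varepsilon$.

*Question:* Is $\alpha\ge n^{1-\varepsilon}$?

The reduction uses a chain of binary choices, in the spirit of [7]. Flow admitted early must choose a vertex cover in every later stage. The flow that can still be admitted there corresponds to an independent set.

Number the edges $1,\dots,q$, where we may assume $q\ge1$. Put

$$a=\lceil n^{1-\varepsilon}\rceil,\quad N=\lceil n/a\rceil,\quad M=aN,\quad K=\lfloor n^{1-2\varepsilon}\rfloor,\quad R=8Nq(K+3),\quad\delta_j=R^{-j}/8.$$

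Note that $n\le M\le2n$. A *valve of size $c$* is an arc with $\tau(x)=\max\{1,x/c\}$. A *gate of stage $j$* is an arc with $\tau(x)=1+\delta_jx/(4n)$. Each valve and gate has its own two endpoints. All connections below are made by *plain* arcs.

The network has stages $1,\dots,K$, each consisting of $N$ *blocks*.

- A block has *trunk nodes* $w_0,\dots,w_q$. For edge $k$ and each of its two endpoints $i$, a gate $(i,k)$ is connected from $w_{k-1}$ and to $w_k$.
- The last trunk node of each block is the first trunk node of the next. The final trunk node is $t$.
- Each stage has a *collector*, which is a valve of size $M$ leading to the last trunk node of the stage.
- Each block has a *lane* for every vertex $i$. It starts at $s$, visits the gates $(i,k)$ in increasing order of $k$, and ends at the collector. It has a valve of size 1 at its start and between consecutive gates.

The network is acyclic and has $m=O(n^3)$ arcs. Number its nodes $0,\dots,L$ topologically from $s$ to $t$, so that the endpoints of each valve and gate are consecutive.

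A plain arc has constant transit time, equal to the difference of its node numbers plus a *toll*. The toll is $\delta_0-\delta_j$ on arcs from $s$ into stage $j$. It is $3\delta_j$ on arcs from a gate of stage $j$ to a trunk node, and zero elsewhere. All capacities are $4M/\delta_K$. Finally, set $T=L+\delta_0$ and $\Delta=\delta_K$. The instance has polynomial encoding length.

**Lemma 5.1.** *If $\alpha\ge n^{1-\varepsilon}$, then $KM$ units can be sent within time $T$. If $\alpha\le n^\varepsilon$, then at most $60M$ units can be sent within time $T+\Delta$.*

*Proof.* Let $U$ be an independent set of size $a$. In each block of stage $j$, send one unit into the lane of each vertex in $U$, at a constant rate during $[0,\delta_j/2]$. After the collector, this flow follows the trunk. For each edge it uses the gate of an endpoint outside $U$.

No valve carries more than its size, so every valve takes time 1. Each gate on the flow's own lane carries one unit, and together these gates add at most $\delta_j/4$. In a later stage $i$, the flow passes $Nq$ gates of load at most $KM$. Including the toll, each adds at most $(K+3)\delta_i$. Over all $i>j$ this sums to at most $\delta_j/4$.

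Make these bounds exact by waiting. Rates then stay below $\sum_j2M/\delta_j\le4M/\delta_K$. All flow arrives by time $\delta_j/2+L+(\delta_0-\delta_j)+\delta_j/2=T$.

Conversely, consider any flow with horizon $T+\Delta\le L+1/4$. Flow can pass node number $l$ only during $[l,l+1/4]$. If a valve or gate with tail $l$ carries $X>0$ units in total, its load is therefore $X$ throughout $[l+1/4,l+1]$. Its speed never exceeds 1. By (1), each traversal has a duration $d$ with

$$\tfrac14\ge d-1\ge\tfrac34\big(1-1/\hat\tau(X)\big).$$

It follows that

$$\hat\tau(X)\le3/2\qquad\text{and}\qquad d-1\ge(\hat\tau(X)-1)/2. \tag{9}$$

In particular, a valve of size $c$ carries at most $3c$ units.

After its initial toll, flow entering in stage $j$ can afford a delay of at most $\delta_j+\Delta\le2\delta_j$. It must therefore stay on its lane until the collector. By (9), every gate on that lane has $g(X)\le16n$, and hence $X\le24n$. The collector limits the flow entering in any one stage to $3M$.

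Suppose that more than $54M$ units enter before stage $j$. More than $51M$ of them avoid the collector of stage $j$, and so pass through each of its blocks. Fix a block and an edge $k$. Flow avoiding both gates of edge $k$ must use a lane valve between a gate of smaller index and a gate of larger index. There are at most $n$ such valves, carrying at most $3n$ units in total.

One of the two gates of edge $k$ thus carries more than $24n$ units, and no flow entering in stage $j$ uses its lane. The lanes that admit flow in this block therefore form an independent set. Hence stage $j$ admits at most $3N\alpha$ units.

The total value is at most $57M+3KN\alpha$. If $\alpha\le n^\varepsilon$, then $K\alpha\le a$, and the value is at most $60M$. ∎

**Theorem 5.2.** *Assume P≠NP. There is a constant $c>0$ such that no polynomial-time algorithm approximates the maximum value for horizon $T$ within any of the following factors, even in acyclic networks with finite, convex, piecewise linear transit times:*

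(i) *$c\log(T/\Delta)/\log\log(T/\Delta)$, where $\Delta$ is part of the input and the algorithm may use horizon $T+\Delta$;*

(ii) *$c\log T/\log\log T$, where $T$ and all $\tau_e(0)$ are integers;*

(iii) *$m^{1/3-\varepsilon}$, for any fixed $\varepsilon>0$.*

*Proof.* Lemma 5.1 gives a gap of $K/60$. For (i), take $\varepsilon=1/4$. Then $\log(T/\Delta)=\Theta(K\log n)$ and $\log\log(T/\Delta)=\Theta(\log n)$. For (ii), use $\Delta$ as the unit of time in the same instance. This makes $T$ and all free-flow transit times integral. For (iii), note that $m^{1/3-\varepsilon}=O(n^{1-3\varepsilon})=o(K)$. ∎

## 6. Concluding remarks.

Köhler and Skutella suggest modeling a long street by a sequence of short ones. By Theorem 3.3, the optimal makespan converges under such refinement to the least $H$ with $S(H)\ge D$. In this limit, the Ford–Fulkerson construction with convex costs is exactly optimal.

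Three questions remain. First, a doubly logarithmic factor separates Theorems 4.1 and 5.2. Second, our reduction uses an exponentially small ratio $\Delta/T$, so it does not settle the case where this ratio is a fixed constant. Third, in Theorem 3.4 the function $x\tau(x)$ is convex but $\tau$ is not. We do not know whether the term $\sqrt{\sigma T}$ can be reduced for convex transit times.
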